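# Freeze-Tag on the Unit Circle: Exponential Hardness under ETH and the Exact Wake-Up Ratio for Every $\ell_p$ Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Freeze-Tag Problem (FTP), one awake robot must wake $n$ sleeping robots as fast as possible, and every woken robot joins the effort. We study *boundary instances* in the plane: the awake robot is at the origin and all the others lie on the unit circle of the norm. In the Euclidean plane, these instances have been conjectured to be the slowest ones.

For every efficiently computable norm, we prove that FTP is strongly NP-hard on boundary instances. Under the Exponential Time Hypothesis (ETH), it has no $2^{o(n)}$-time algorithm on them, which matches the known $2^{O(n)}$ algorithm. In particular, Euclidean FTP is hard for sleeping robots in convex position. Also under ETH, no $(1+\varepsilon)$-approximation runs in time $2^{o(1/\sqrt\varepsilon)}n^{O(1)}$ on general instances in the Euclidean plane or on the sphere. Finally, for every $1\le p\le\infty$, we show that the wake-up ratio of boundary instances in $(\mathbb R^2,\ell_p)$ is exactly $1+2^{1+\max(1/p,\,1-1/p)}$.

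## 1 Introduction

The Freeze-Tag Problem of Arkin et al. [4] asks how quickly a swarm can wake itself. Initially one robot, the *source*, is awake and $n$ robots are asleep. Awake robots travel at unit speed and wake a sleeping robot by reaching it. The same problem arises in broadcasting when each node can forward a message to at most two others.

A schedule is described by a *wake-up tree*. This is a spanning tree rooted at the source, in which the source has one child and every other robot has at most two. The *makespan* of a tree is the length of its longest root-to-leaf path. The makespan of an instance is the minimum over its wake-up trees. The *wake-up ratio* of a norm is the largest makespan of an instance in the unit ball with the source at the origin.

Alipour, Ahadi and Baghestani [2] bound this ratio in the Euclidean plane by dividing the disk into *crowns*, which are sectors of an annulus. Their estimates improve as the crowns become thinner. This paper examines the limiting case of width zero. A *boundary instance* has the source at the origin and every sleeping robot at distance exactly 1 from it.

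Two questions arise: how slow can a boundary instance be, and can its best schedule be found efficiently? The traveling salesman problem suggests a positive answer to the second. It is trivial for points in convex position and takes $2^{O(\sqrt n)}$ time for arbitrary points in the plane [10]. We show that FTP behaves differently.

### 1.1 Related Work

FTP is NP-hard for unrestricted point sets in $(\mathbb R^2,\ell_2)$ [1], and a preprint shows the same for $(\mathbb R^2,\ell_1)$ [13]. Bonichon et al. [7] solve FTP in any metric with $O(3^nn^2)$ operations on distances. They also prove exponential lower bounds under ETH, in graph metrics, for variants in which the robots must return. The approximation scheme of [4] takes time $O(n\log n)+2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ in the plane.

For a norm on $\mathbb R^2$, let
$$\Lambda=\max\{\|u+v\|+\|u-v\| : \|u\|=\|v\|=1\}.$$
Bonichon, Casteigts, Gavoille and Hanusse [6] conjectured that the wake-up ratio is always $1+\Lambda$, and proved this for $\ell_1$ and $\ell_\infty$. For $\ell_2$, the bound 4.62 of [8] was lowered to 4.31 in [2]. The conjectured Euclidean value $1+2\sqrt2$ is known for robots in convex position (see [7, Table 1]).

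Alipour, Baghestani, Mirzaei and Sahraei [3] computed makespans by exhaustive search. They conjectured that, for each $n$, the slowest Euclidean instance is a boundary instance. They also introduced *surface-FTP*, in which all robots lie on a sphere and travel along it.

### 1.2 Our Contribution

Our main result, in Section 2, determines the complexity of boundary instances under ETH. What is new is the restriction to the unit circle, for every efficiently computable norm. We make no priority claim for the exponential bound on unrestricted Euclidean instances.

Section 3 adapts the construction to approximation schemes and surface-FTP. Section 4 determines the wake-up ratio of boundary instances for every $\ell_p$ norm. We do not prove the conjectures of [3] or [6], both of which concern robots inside the disk as well. Table 1 summarizes the results.

| Setting | Previous result | New result |
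|---|---|---|
| Boundary instances, efficiently computable norm | $2^{O(n)}$ time [7] | Strongly NP-hard; no $2^{o(n)}$ time under ETH (Thm. 1) |
| $(1+\varepsilon)$-approximation in $(\mathbb R^2,\ell_2)$ | $O(n\log n)+2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ time [4] | No $2^{o(1/\sqrt\varepsilon)}n^{O(1)}$ time under ETH (Thm. 6) |
| Surface-FTP | $2^{O(n)}$ time [7] | NP-hard; no $2^{o(n)}$ time under ETH (Thm. 6) |
| Ratio of boundary instances in $(\mathbb R^2,\ell_p)$ | $1+\Lambda$ for $p=1,2,\infty$ | $1+\Lambda$ for every $p$ (Thm. 7) |

*Table 1: Summary of results.*

## 2 FTP on the Unit Circle

A norm is *efficiently computable* if the norm of a rational vector can be approximated to $b$ bits in time polynomial in $b$ and the size of the vector. This includes $\ell_p$ for rational $p\ge1$ and for $p=\infty$. A robot on the unit circle is specified by an integer vector $z$, and its position is $z/\|z\|$.

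**Theorem 1.** *Fix an efficiently computable norm on $\mathbb R^2$. There is $c>0$ such that estimating the makespan of a boundary instance within additive error $cn^{-5}$ is NP-hard. Under ETH, it cannot be done in time $2^{o(n)}$.*

*This holds even when the positions are distinct and are specified by integers bounded by a polynomial in $n$. For $\ell_2$, the positions themselves can have rational coordinates with polynomially bounded denominators.*

Running the algorithm of [7] on rounded distances achieves this accuracy in time $2^{O(n)}$, so the lower bound is tight up to the constant in the exponent.

The construction uses two short antipodal arcs. Robots are recruited one after another on the first arc, and each then crosses the disk. The time it has left on arrival determines the radius of an interval that it can wake on the second arc. Recruiting first and then crossing is the strategy used for large instances in [6]. We show that choosing the landing points is already hard.

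We reduce from 3-SAT. Let $\Phi$ have $m\ge1$ clauses and $v\le3m$ variables, with exactly three literal occurrences in each clause. Under ETH, satisfiability cannot be decided in time $2^{o(m)}$ [11].

### 2.1 Jobs and Tokens

We first express $\Phi$ as an interval selection problem, a type of problem familiar from scheduling [14]. Put
$$K_0=3m+2v,\qquad K=K_0+m.$$
Then $6\le K\le10m$. We call the integers $1,\dots,K$ *levels*.

Partition $(0,K_0]$ into integer intervals, one *block* for each literal. A literal with $k$ occurrences receives a block of $k+1$ levels. Give each occurrence $o$ its own level $\ell_o$ in the block of its literal. Give each clause $C$ its own level $\ell_C\in(K_0,K]$.

A *job* is a pair of intervals $(a,a']$ and $(b,b']$. There are $J=v+3m$ jobs:

- For each variable, the job consists of the blocks of its two literals.
- For each occurrence $o$ in a clause $C$, the job consists of $(\ell_o-1,\ell_o]$ and $(\ell_C-1,\ell_C]$.

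There are also six *requests*, with values $0,K_0,K,K,K,K$.

The multiset $\mathcal T$ of *tokens* contains the left endpoints $a$ and $b$ of every job, and six copies of $K$. Thus $|\mathcal T|=2J+6$. Every value other than $K$ occurs at most three times in $\mathcal T$.

A multiset of $2J+6$ integers is *sufficient* if its elements can be distributed as follows:

- A request of value $t$ receives one element $x\ge t$.
- A job $(a,a'],(b,b']$ receives two elements $x,y$ such that
$$x\ge a,\qquad y\ge b,\qquad\text{and}\qquad(x\ge a'\ \text{ or }\ y\ge b').\tag{1}$$

A multiset is *dominated by $\mathcal T$* if, for every level $\ell$, it has at most as many elements $\ge\ell$ as $\mathcal T$ has.

**Lemma 2.** *If $\Phi$ is satisfiable, then $\mathcal T$ is sufficient. If some multiset dominated by $\mathcal T$ is sufficient, then $\Phi$ is satisfiable.*

*Proof.* A *selection* chooses one interval from every job. Let $\operatorname{load}(\ell)$ be the number of chosen intervals containing $\ell$. Call the selection *valid* if the load is at most 1 on levels up to $K_0$ and at most 2 on the other levels.

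Suppose $\Phi$ has a satisfying assignment. For each variable, choose the block of its false literal. In each clause, let one true occurrence choose its own level, and let the other two choose the clause level. This selection is valid.

Conversely, given a valid selection, declare a literal false if its block is chosen. Every clause has an occurrence that avoids the clause level and hence chooses its own. The block containing that level is not chosen, so the occurrence is true. Thus a valid selection exists exactly when $\Phi$ is satisfiable.

A selection defines $2J+6$ *demands*: the right endpoints of the chosen intervals, the left endpoints of the other intervals, and the six request values. By (1), a multiset is sufficient exactly when, for some selection, its elements can be matched to the demands with each element at least its demand. By sorting, such a matching exists exactly when, for every integer $\ell$, there are no more demands $\ge\ell$ than elements $\ge\ell$.

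For $1\le\ell\le K$,
$$\#\{\text{demands}\ge\ell\}-\#\{\text{tokens}\ge\ell\}=\operatorname{load}(\ell)+\mathbf 1_{\ell\le K_0}-2.$$
For all other integers $\ell$, the difference is zero. The right side is nonpositive on all levels exactly when the selection is valid. Both claims follow. ∎

### 2.2 Covering Points on a Line

Next we turn tokens into radii. Covering points by balls of prescribed radii is the non-uniform $k$-center problem [9], and it also underlies the hardness of graph burning [5]. We need a construction with only $O(m)$ points.

Let $B=10K$. Number the jobs and requests $g=0,\dots,J+5$. For each $g$, fix a real number $\kappa_g\in[1,2]$ and put
$$\rho_g(x)=B-\kappa_g(K-x).$$
In this section $\kappa_g=1$ will suffice; other values are used in Section 3. For $0\le x\le K$ we have $8K\le\rho_g(x)\le10K$.

Each $g$ receives a *group* of points, called *targets*. Write $\rho=\rho_g$. A request of value $t$ receives two targets at distance $\rho(t)$. A job $(a,a'],(b,b']$ receives the seven targets
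$$\underbrace{-2\rho(a'),\quad-2\rho(a')+\rho(a),\quad-\rho(a')}_{\text{left triple}},\qquad0,\qquad\underbrace{\rho(b'),\quad2\rho(b')-\rho(b),\quad2\rho(b')}_{\text{right triple}}.$$

Translate group $g$ so that its leftmost target has coordinate $60Kg$. Each group has width at most $40K$, so different groups are at least $20K$ apart. There are $N=7J+12$ targets. Their coordinates are less than $60K(J+6)\le120K^2$.

A *visit* consists of a target, called its *center*, and an integer *value* $x\le K$. If the center belongs to group $g$, the visit *covers* the targets within distance $\rho_g(x)+\frac12$ of the center. It cannot cover targets of another group.

**Lemma 3.**

*(a) If $\mathcal T$ is sufficient, the targets can be partitioned into parts, one for each token, as follows. The part of a token $x$ lies in one group $g$ and contains a center within distance $\rho_g(x)$ of the whole part.*

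*(b) If at most $2J+6$ visits cover all targets, then there are exactly $2J+6$ visits, and their values form a sufficient multiset.*

*Proof.* We use the coordinates of each group before translation.

(a) The group of a request forms one part, with either target as its center. For a job, assume by symmetry that its tokens satisfy $x\ge a'$ and $y\ge b$. The part of $x$ is the left triple together with $0$, with center $-\rho(a')$. The part of $y$ is the right triple, with center $2\rho(b')-\rho(b)$. The other two targets of that triple are at distances $\rho(b)$ and $\rho(b')-\rho(b)\le2K$ from the center.

(b) The group of a job has width at least $32K>2B+1$, so it needs two visits. The group of a request needs one. These requirements add up to $2J+6$, so all of them hold with equality.

Since $\kappa_g\ge1$, for integers $x,t$ the inequality $\rho(x)+\frac12\ge\rho(t)$ implies $x\ge t$. This proves the condition for requests.

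In the group of a job, one visit covers the leftmost target and the other covers the rightmost. Let their values be $x$ and $y$. Both extreme targets are at distance at least $16K$ from $0$, so the centers lie in the left and right triples, respectively. The triples are at least $16K$ apart, so each visit must cover its own triple entirely.

The left visit therefore has radius at least $\rho(a)$, whichever of the three targets is its center. This gives $x\ge a$, and likewise $y\ge b$. One of the visits also covers $0$. If it is the left one, it covers two points at distance $2\rho(a')$, so $x\ge a'$. Otherwise $y\ge b'$. Thus (1) holds. ∎

### 2.3 Two Rows of Robots

Take all $\kappa_g=1$, so that every target has an integer coordinate. We define an idealized instance with two rows:

- The *target row* has one robot at each target.
- The *supply row* has one robot at coordinate $K-x$ for each token $x$. It also has $N+2$ *guards*, at coordinates $30Ki$ for $1\le i\le N+2$.

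There are $n=\Theta(m)$ sleeping robots. All coordinates lie in $[0,W]$, where $W=30K(N+2)=O(n^2)$.

Fix a real number $D\ge W$. Robots in the same row are at distance equal to the difference of their coordinates. Robots in different rows are at distance $D$. The source is at distance $D/2$ from every robot.

**Lemma 4.** *If $\Phi$ is satisfiable, this instance has makespan at most $\frac32D+B$. Otherwise its makespan is at least $\frac32D+B+1$.*

*Proof.* Suppose $\Phi$ is satisfiable, and take the partition given by Lemmas 2 and 3(a). Wake the supply row along a single path, in increasing order of coordinates. This finishes by time $D/2+W$.

The robot of token $x$ wakes at time $D/2+K-x$. Make the center of its part its second child. From that center, two paths wake the part, one in each direction. They finish by time
$$D/2+(K-x)+D+\rho_g(x)=\tfrac32D+B.$$

Now suppose some tree has makespan less than $\frac32D+B+1$. Call an edge between the rows a *crossing*. Since $D>B+1$, no path from the source contains two crossings. On a path with one crossing, the movement within the rows has integer length, and hence length at most $B$.

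Let $q$ be the child of the source. All robots in the row of $q$ are reached without a crossing, so they form a subtree rooted at $q$.

*The robot $q$ is in the supply row.* Otherwise the $N$ targets form a binary subtree, which has at most $N+1$ outgoing edges. Everything below such an edge lies within distance $B$ of its lower endpoint. Guards are more than $2B$ apart, so each edge leads to at most one guard. But there are $N+2$ guards.

*The crossings define visits.* For a supply robot $y$, let $\tau(y)$ be the length of the tree path from $q$ to $y$. A crossing from $y$ to a target $z$ defines a visit with center $z$ and value $K-\tau(y)$. Here $\tau(y)\le B$, and all descendants of $z$ lie within distance $B-\tau(y)$ of $z$. Hence these visits cover all targets.

*Counting the visits.* For an integer $0\le t\le B$, let $U_t$ be the set of supply robots with $\tau\le t$. It is a binary subtree, so it has at most $|U_t|+1$ outgoing edges. Some guard lies outside $U_t$ and is reached without a crossing. Therefore at least one outgoing edge is not a crossing, and
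$$\#\{\text{visits of value}\ge K-t\}\le|U_t|\le\#\{\text{supply robots within distance }t\text{ of }q\}.\tag{2}$$

Each guard is more than $B$ away from every other supply robot. Taking $t=B$ in (2) thus shows that there are at most $2J+6$ visits. By Lemma 3(b), their values are sufficient.

In particular, at least four visits have value $K$. Taking $t=0$ in (2), at least four supply robots share the coordinate of $q$. This happens only at coordinate $0$. With $q$ at coordinate $0$, inequality (2) says that the values are dominated by $\mathcal T$. By Lemma 2, $\Phi$ is satisfiable. ∎

### 2.4 Placing the Rows on the Circle

We need a short arc that is almost straight. The following lemma is proved in the Appendix. Implicit constants depend only on the norm.

**Lemma 5.** *For every integer $M\ge2$, there are unit vectors $a,b$ with $\|a-b\|=\Omega(1/M)$ such that every point of the segment $[a,b]$ has norm at least $1-O(1/M^2)$. For an efficiently computable norm, they can be found to any inverse-polynomial accuracy in time polynomial in $M$.*

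*Proof of Theorem 1.* Take $a,b$ from Lemma 5. Write $\lambda=\|a-b\|$, and let $\delta=C/M^2$ be the bound on the loss of norm along the segment. Choose $M=\Theta(nW)$ large enough that
$$24n\delta\le u,\qquad\text{where }u=\lambda/W.$$
Then $u=\Omega(n^{-5})$.

Put $w(\xi)=a+(\xi/W)(b-a)$. Place a supply robot of coordinate $\xi$ at $w(\xi)/\|w(\xi)\|$, and a target of coordinate $\xi$ at $-w(\xi)/\|w(\xi)\|$. These positions are within $\delta$ of $w(\xi)$ and $-w(\xi)$, respectively.

Move each robot by at most a further $\delta$ along the circle, so that the positions are distinct and have integer direction vectors of polynomial magnitude. This can be done in polynomial time because $1/\delta$ is polynomial in $n$. For $\ell_2$, use the rational points $\pm\left(\frac{1-t^2}{1+t^2},\frac{2t}{1+t^2}\right)$, with $t$ on a grid of inverse-polynomial spacing.

The midpoint of $w(\xi)$ and $w(\xi')$ lies on $[a,b]$. Hence
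$$\|w(\xi)-w(\xi')\|=u|\xi-\xi'|,\qquad2-2\delta\le\|w(\xi)+w(\xi')\|\le2.$$
Set $D=2/u$. Since $\lambda\le2$, we have $D\ge W$. Every distance in the boundary instance differs by at most $6\delta$ from $u$ times the corresponding distance in the two-row instance.

A path has at most $n$ edges, so its total error is at most $6n\delta\le u/4$. By Lemma 4, the makespan is at most $3+u(B+\frac14)$ if $\Phi$ is satisfiable, and at least $3+u(B+\frac34)$ otherwise. An estimate with error $u/8$ distinguishes these cases. The reduction takes polynomial time and has $n=\Theta(m)$, which proves both claims. ∎

Since the gap is inverse polynomial, boundary instances also have no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$.

## 3 FTP in $(\mathbb R^2,\ell_2)$ and on the Sphere

If the supply row may start at the source, the targets can occupy an arc of constant angle. This gives a much larger relative gap. The time left after a crossing now depends on its direction, and we choose the factors $\kappa_g$ to account for this.

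Put
$$L=1000K^2,\qquad\kappa_g=1+\cos(60Kg/L).$$
The supply row has a robot of coordinate $\tau=K-x$ for each token $x$, and a single guard of coordinate $\tau=20K$. A target of coordinate $\xi$ is assigned the angle $\theta=\xi/L\in[0,0.12]$.

**In the plane,** put the source at the origin, the supply robots at $(-\tau,0)$, and the targets at $(L\cos\theta,L\sin\theta)$. Set $L'=L$.

**On the sphere** of radius $L$, put the source at the north pole. Put the supply robots on the meridian of longitude $\pi$, at distance $\tau$ from the pole. Put the targets on the equator at longitude $\theta$. Set $L'=\pi L/2$.

The distance $d$ from a supply robot to a target is, respectively,
$$\sqrt{(L+\tau\cos\theta)^2+\tau^2\sin^2\theta}\qquad\text{or}\qquad\frac{\pi L}2+L\arcsin\!\big(\sin(\tau/L)\cos\theta\big).$$
Both are at least $L'$. They differ from $L'+\tau\cos\theta$ by at most $\tau^2/(2L)$ and $\tau^3/(6L^2)$, respectively. For the second estimate, use $cy\le\arcsin(cy)\le c\arcsin y$ for $c,y\in[0,1]$.

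Within group $g$, the angle differs from $60Kg/L$ by at most $40K/L$. So, for $\tau\le K$ and a target in group $g$,
$$|\tau+d-L'-\kappa_g\tau|\le0.05.\tag{3}$$

Two targets are at distance at most $|\xi-\xi'|$. If their distance is at most $11K$, it is also at least $|\xi-\xi'|-0.01$. On the sphere the two quantities are equal. In the plane, their arc has length $s\le18K$ and exceeds its chord by at most $s^3/(24L^2)<0.01$.

If $\Phi$ is satisfiable, use the tree from the first part of the proof of Lemma 4. By (3), its makespan is at most $L'+B+0.05$.

Conversely, suppose a tree has makespan at most $L'+B+0.4$. No supply robot descends from a target, because that would take time at least $2L'$.

Consider an edge from a supply robot to a target $z$ of group $g$. Let $\tau$ be the largest supply coordinate on the path from the source to $z$. This path cannot contain the guard, since $20K>B+1$. Thus $\tau\le K$. By the triangle inequality and (3), the time remaining at $z$ is at most $\rho_g(K-\tau)+0.45$. The visit with center $z$ and value $K-\tau$ therefore covers all descendants of $z$.

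For $0\le t\le K$, let $U_t$ be the set of supply robots whose paths from the source use only coordinates at most $t$. The subtree formed by the source and $U_t$ has at most $|U_t|+1$ outgoing edges. One of them stays in the supply row and leads to the guard. Consequently
$$\#\{\text{visits of value}\ge K-t\}\le|U_t|\le\#\{\text{tokens}\ge K-t\}.$$
Lemmas 3(b) and 2 now show that $\Phi$ is satisfiable.

Finally, move each sleeping robot by at most $1/(200n)$ to a rational point of the plane or sphere with $O(\log n)$-bit coordinates. This changes the makespan by at most $0.01$. A $(1+\varepsilon)$-approximation with $\varepsilon=1/(10L)=\Theta(m^{-2})$ returns a makespan below $L'+B+0.22$ when $\Phi$ is satisfiable. Otherwise every tree has makespan above $L'+B+0.39$. Since $n=\Theta(m)$, we have proved the following.

**Theorem 6.** *FTP in $(\mathbb R^2,\ell_2)$ and surface-FTP are NP-hard. Under ETH, neither has an exact algorithm with running time $2^{o(n)}$, or a $(1+\varepsilon)$-approximation scheme with running time $2^{o(1/\sqrt\varepsilon)}n^{O(1)}$.*

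The dependence on $\varepsilon$ does not match the upper bound of [4], and we leave this gap open.

## 4 The Wake-Up Ratio on the Unit Circle

Let $\Pi$ be half the length of the unit circle, measured in the norm itself.

**Theorem 7.** *For every norm on $\mathbb R^2$, every boundary instance has makespan at most*
$$1+\max\left\{\Lambda,\ \tfrac23(\Pi+1)\right\},$$
*and some boundary instance has makespan at least $1+\Lambda$. In $(\mathbb R^2,\ell_p)$, for every $1\le p\le\infty$, the largest makespan of a boundary instance is therefore*
$$1+\Lambda=1+2^{1+\max(1/p,\,1-1/p)}.$$

The strategy combines two walks along the circle with chords across it, as does the convex-position strategy of [7]. We use the *monotonicity lemma* for normed planes [12]: as $x$ moves along the unit circle from $y$ to $-y$, the distance $\|x-y\|$ does not decrease.

*Proof.* Put $H=\max\{\Lambda,\frac23(\Pi+1)\}$ and $\Delta=\Pi-H$. We may assume $n\ge2$. Choose cyclically consecutive robots $q,q'$ whose arc gap $s$ is smallest, and wake $q$ at time 1. We wake the others within a further time $H$.

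The diameter through $q$ divides the other robots into two sides. Assign robots on this diameter to the side containing $q'$. Call a robot *far* if its arc distance from $-q$ is less than $\Delta$.

On each side, a path from $q$ wakes the robots that are not far, in their order along the circle. Each path has length at most $H$. Every robot on these paths, other than $q$, can still take a second child.

**Case 1: each side has at most one far robot.** Let $x$ be a far robot. If it is alone on its side, make it a child of $q$, at cost at most $2\le H$. Otherwise, make it a child of the first robot $y$ on that side. By monotonicity,
$$\|q-y\|+\|y-x\|\le\|q-y\|+\|y+q\|\le\Lambda\le H.$$

**Case 2: some side has two far robots.** These are at least $s$ apart along the circle. Hence one of them, say $x$, is at arc distance less than $\Delta-s$ from $-q$. In particular $s<\Delta\le H$, so $q'$ is not far and is reached within time $s$.

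Make $x$ a child of $q'$. From $x$, wake the far robots along two paths, one in each direction. Each path has length at most $2\Delta-s$. The total time after waking $q$ is at most
$$s+2+(2\Delta-s)=2+2\Pi-2H\le H.$$

**The lower bound.** We use the four-robot example of [6]. Place robots at $\pm u,\pm v$, where $u,v$ attain $\Lambda$. Every wake-up tree has a path from the source with three edges. Its second and third edges share a robot, so their lengths are two of the three numbers $\|u-v\|$, $\|u+v\|$ and $2$. Their sum is at least $\Lambda$.

**The $\ell_p$ norms.** Put $t=2^{|1/p-1/2|}\ge1$. It is known that $\Lambda=2\sqrt2\,t$ (see [6]).

For $p\ge2$, the unit ball lies in the Euclidean disk of radius $t$, and $\|\cdot\|_p\le\|\cdot\|_2$. For $p\le2$, it lies in the Euclidean unit disk, and $\|\cdot\|_p\le t\|\cdot\|_2$. Euclidean perimeter is monotone under inclusion of convex sets, so $\Pi\le\pi t$ in both cases. Therefore
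$$\tfrac23(\Pi+1)\le\tfrac23(\pi+1)\,t<2\sqrt2\,t=\Lambda,$$
and the two bounds agree. ∎

For a general norm, the bounds agree whenever $\Pi\le\frac32\Lambda-1$. This condition fails for the regular octagon, so Theorem 7 does not determine the ratio of boundary instances for every norm.

## Appendix: Proof of Lemma 5

On $[0,1]$, the function $f(t)=\|(1,t)\|$ is convex, Lipschitz, and bounded between two positive constants. Put $f_j=f(j/M)$ and
$$s_j=f_{j-1}-2f_j+f_{j+1}\ge0\qquad(1\le j\le M-1).$$
The sum of these numbers is $(f_M-f_{M-1})-(f_1-f_0)=O(1/M)$. Hence some $s_j$ is $O(1/M^2)$. Evaluating every $f_i$ to accuracy $1/M^2$ is enough to find such an index.

For this index, define the unit vectors
$$a=\frac{(1,(j-1)/M)}{f_{j-1}},\qquad b=\frac{(1,(j+1)/M)}{f_{j+1}}.$$
Since $\det(a,b-a)=2/(Mf_{j-1}f_{j+1})$, we have $\|a-b\|=\Omega(1/M)$.

Let $\beta=f_{j-1}/(f_{j-1}+f_{j+1})$, which is bounded away from 0 and 1. The point $w=\beta a+(1-\beta)b$ satisfies
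$$1-\|w\|=\frac{s_j}{f_{j-1}+f_{j+1}}=O(1/M^2).$$
The function $1-\|\cdot\|$ is concave and nonnegative on $[a,b]$. Its maximum there is therefore at most $(1-\|w\|)/\min(\beta,1-\beta)=O(1/M^2)$. ∎
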